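# The range of validity of the linear process bootstrap: polynomial statistics and a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

McMurry and Politis (2010) conjectured that their linear process bootstrap (LPB) is valid for every statistic whose limit law is determined by the mean and the autocovariances. We determine how far this is true. For a stationary form of the LPB, the conjecture holds for all polynomial statistics of degree $O(\log n)$, with arbitrary coefficients and values in any separable Banach space, and hence for analytic statistics. It fails for every larger order of degree. For the original Cholesky form, it holds for all polynomial statistics of bounded degree provided that $\sum k\gamma_k^2<\infty$, and neither restriction can be dropped. The main tool is a uniformity principle: a polynomial statistic of low degree that is bounded in probability under each fixed model is automatically stable under perturbations of the model. The principle also applies to other resampling schemes.

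**Keywords:** Linear process bootstrap; companion process; physical dependence; Remez inequality; superefficiency.

## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are consecutive observations on a stationary process with mean $\mu$ and autocovariances $\gamma=(\gamma_k)$, and write $\theta=(\mu,\gamma)$. We wish to estimate the distribution of a root $R_n(X,\theta)$, such as $n^{1/2}(\bar X-\mu)$. The linear process bootstrap (LPB) of McMurry and Politis (2010) whitens the data with a tapered autocovariance matrix, resamples the residuals, and restores the covariance. Its authors treated the sample mean. They conjectured that the method works whenever the limit law of the root is a function of $\theta$ alone.

Progress has been made one statistic at a time. Jentsch and Politis (2015) covered multivariate means and spectral density estimates, and Zou and Politis (2019) covered unit root tests. Krampe *et al.* (2018) treated generalized autocovariances for a related scheme. For the autoregressive sieve, Kreiss *et al.* (2011) showed that smooth functions of generalized means behave in the bootstrap world as they do under a linear *companion* process. We use their notion below.

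The difficulty with the general conjecture is that its hypothesis concerns each fixed process, whereas the bootstrap process changes with $n$. Superefficient estimators show that this gap is real (Beran, 1997). Putter and van Zwet (1996) proved, under general conditions, that such failures are confined to a set of the first category, but this does not decide whether a given model is exceptional. For independent data, the gap has been closed for statistics linear in the empirical measure (Giné and Zinn, 1990; Mammen, 1992), and under explicit stability conditions on the statistic (Austern and Syrgkanis, 2020).

We show that for a polynomial root the matter is decided by its degree $d_n$. Under the dependence and bandwidth conditions of Section 3, the answer is as follows.

| Scheme | The conjecture holds for | Counterexamples exist for |
|---|---|---|
| Stationary LPB | $d_n=O(\log n)$ | any $d_n$ that is not $O(\log n)$ |
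| Original LPB | $d_n=O(1)$, if $\sum k\gamma_k^2<\infty$ | any unbounded $d_n$; also $d_n=3$ without the summability condition |

Thus the unrestricted conjecture is false. Within these ranges, however, an ordinary limit theorem implies the bootstrap limit theorem with no further study of the statistic. The limit need not be normal and the statistic may have any rate of convergence. Logarithmic degree is enough to include analytic operations, such as inverting an estimated covariance matrix.

Section 2 states the uniformity principle. Sections 3 and 4 treat the two forms of the LPB, Section 5 gives the counterexamples, and Section 6 lists applications. The proofs are collected in Section 7.

## 2. POLYNOMIAL ROOTS AND A UNIFORMITY PRINCIPLE

We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Fix $p\ge4$ and $s\ge0$. Let $\mathcal A_s$ be the convolution algebra of real sequences with
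$$\|u\|_{(s)}=\sum_{j\in\mathbb Z}(1+|j|)^s|u_j|<\infty,$$
and let $\mathcal A_s^+$ consist of those that vanish for $j<0$.

Following Wu (2005), consider processes $X_t=g(\ldots,\epsilon_{t-1},\epsilon_t)$ with iid $\epsilon_t$. Put $\delta_p(j)=\|X_j-X_j'\|_p$, where $X_j'$ is formed with an independent copy of $\epsilon_0$. Let $\mathcal P(p,s)$ be the class of such processes with
$$\|X_0\|_p<\infty,\qquad \sum_{j\ge0}(1+j)^s\delta_p(j)<\infty,\qquad \min_\omega f(\omega)>0,$$
where $f$ is the spectral density. McMurry and Politis (2010) work in $\mathcal P(4,0)$. Since $|\gamma_k|\le\sum_j\delta_2(j)\delta_2(j+|k|)$, the parameter $\theta$ lies in the Banach space $\Theta$ of pairs formed by a real number and a symmetric element of $\mathcal A_s$. We put $\sigma^2=\sum_k\gamma_k$.

**DEFINITION 1.** *A root is a sequence of measurable maps $R_n$ on $\mathbb R^n\times\Theta$. It is* second order *if it takes values in a fixed separable Banach space and, for every $X\in\mathcal P(p,s)$ with parameter $\theta$, $R_n(X,\theta)$ converges in distribution to a law $\Lambda_\theta$ that depends only on $\theta$.*

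**DEFINITION 2.** *A* polynomial root *of degree $d_n\ge1$ is a sequence of continuous maps $P_n$ from $\mathbb R^n\times\Theta$ to separable Banach spaces $E_n$, such that the restriction of $P_n$ to each finite-dimensional subspace is a polynomial of degree at most $d_n$.*

The coefficients may depend on $n$ in any way. The partial sum process has degree one. The whole periodogram, and a tapered autocovariance matrix regarded as an operator, have degree two.

Our first result does not involve time series. Let $\mathbb B$ be a Banach space, and for $h\in\mathbb B$ let $\Psi_n(h)$ be a random element of $E_n$. We call $\Psi_n$ a *random polynomial of degree $D_n$* if it is continuous in probability and has the following property. For all $h,g,g'\in\mathbb B$ there is a polynomial $\pi$ of degree at most $D_n$, with random coefficients in $E_n$, such that $\Psi_n(h+vg+wg')=\pi(v,w)$ almost surely for each $(v,w)\in\mathbb R^2$.

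**THEOREM 1.** *Let $\Psi_n$ be random polynomials of degrees $D_n$. Suppose that $\|\Psi_n(h)\|=O_P(1)$ for each fixed $h$ in some ball around $h_0$. Then for all $\alpha,\eta>0$ there are $M<\infty$ and $r_0>0$ such that*
$$P\big[\|\Psi_n(h)-\Psi_n(h_0)\|>Me^{\eta D_n}\|h-h_0\|\big]\le\alpha \tag{1}$$
*for all $n$ and all $h$ with $\|h-h_0\|\le r_0$.*

REMARK 1. Theorem 1 is a stochastic counterpart of the polynomial lemma of Leja (1933); see also Siciak (1971). For bounded degree, its deterministic ancestor is the uniform boundedness theorem of Mazur and Orlicz (1934). Because $\eta$ is arbitrary, the factor $e^{\eta D_n}$ is outweighed by any polynomial rate of estimation when $D_n=O(\log n)$.

## 3. THE STATIONARY LINEAR PROCESS BOOTSTRAP

For $X\in\mathcal P(p,s)$, let $a\in\mathcal A_s^+$ be the Wold filter. Thus $a_0>0$, $\gamma_k=\sum_ja_ja_{j+k}$, and $a$ has a convolution inverse $b\in\mathcal A_s^+$; see Lemma 2. The innovations $\xi_t=\sum_jb_j(X_{t-j}-\mu)$ are uncorrelated with variance one, but need not be independent. Let $F$ be their marginal law. The companion process is
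$$\tilde X_t=\mu+\sum_{j\ge0}a_j\tilde\xi_{t-j},\qquad \tilde\xi_t\ \text{iid with law }F.$$
It belongs to $\mathcal P(p,s)$ and has the same parameter $\theta$ as $X$.

Let $\kappa$ be an even taper with $|\kappa|\le1$, equal to one on $[-1,1]$ and to zero outside $[-c_\kappa,c_\kappa]$. Let $\hat\gamma_k$ be the sample autocovariances of $Y_t=X_t-\bar X$. For a banding parameter $l$, put
$$\hat\gamma_k^\kappa=\kappa(k/l)\hat\gamma_k,\qquad \hat\theta=(\bar X,\hat\gamma^\kappa),\qquad \hat\Sigma_{\kappa,l}=[\hat\gamma^\kappa_{i-j}]_{i,j=1}^n,\qquad q=\lfloor c_\kappa l\rfloor .$$

**ASSUMPTION 1.** $X\in\mathcal P(p,s)$, $l\to\infty$, and $l^{1+s}=o(n^{1/2})$.

**ASSUMPTION 2.** For some $\nu>0$, $X\in\mathcal P(p+\nu,s+\nu)$ and $n^\nu\le l\le n^{1/(2+2s)-\nu}$.

With $p=4$ and $s=0$, Assumption 1 is the setting of Theorem 5 of McMurry and Politis (2010). Assumption 2 strengthens it slightly.

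Under Assumption 1, the spectral density $\hat f$ of $\hat\gamma^\kappa$ exceeds $\frac12\min f$ with probability tending to one. We work on this event throughout, so corrections to positive definiteness play no role. Let $\hat a=(\hat a_0,\ldots,\hat a_q)$ be the Wold filter of $\hat\gamma^\kappa$, and let $\hat b$ be its inverse. The *stationary LPB* has three steps.

1. Compute $W_t^\circ=\sum_{j=0}^{t-1}\hat b_jY_{t-j}$ for $t=1,\ldots,n$.
2. Standardize these residuals to mean zero and variance one, and draw iid variables $Z_t^*$ from their empirical law $\hat F$.
3. Put $X_t^\circ=\bar X+\sum_{j=0}^q\hat a_jZ_{t-j}^*$.

This is the LPB with each row of the Cholesky factor replaced by the limiting row. Krampe *et al.* (2018) use the same factorization with other pseudo-innovations.

Let $d_{BL}$ be the bounded Lipschitz distance, and let $\mathcal L^*$ denote the law given the data. The scheme is *valid* for $R_n$ if
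$$d_{BL}\big(\mathcal L^*R_n(X^\circ,\hat\theta),\ \mathcal LR_n(X,\theta)\big)\to_P0 .$$

To apply Theorem 1, we realize the linear processes on one probability space by the quantile coupling, as in Bickel and Freedman (1981). Let $\mathbb B=\mathbb R\times\mathcal A_s^+\times L_0^p(0,1)$ with the sum norm, where $L_0^p$ denotes the functions with integral zero. Let $U_t$ be iid uniform on $(0,1)$ and independent of the data. For $h=(m,\psi,Q)\in\mathbb B$, define
$$X_t(h)=m+\sum_{j\ge0}\psi_jQ(U_{t-j}),\qquad \theta(h)=\Big(m,\ \big(\|Q\|_2^2\textstyle\sum_j\psi_j\psi_{j+k}\big)_k\Big). \tag{2}$$
With $h_0=(\mu,a,F^{-1})$ and $\hat h=(\bar X,\hat a,\hat F^{-1})$, we may take $\tilde X=X(h_0)$ and $X^\circ=X(\hat h)$. Then $\theta(h_0)=\theta$ and $\theta(\hat h)=\hat\theta$.

Call a root *locally bounded* if $\|R_n(X(h),\theta(h))\|=O_P(1)$ for each fixed $h$ in some ball around $h_0$. This condition involves only invertible linear processes, taken one at a time. Every second order root satisfies it, because $X(h)\in\mathcal P(p,s)$ for $h$ near $h_0$.

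**THEOREM 2.** *Put $r_n=\|\hat h-h_0\|$. Under Assumption 1, $r_n\to_P0$, and every locally bounded polynomial root satisfies*
$$\|P_n(X^\circ,\hat\theta)-P_n(\tilde X,\theta)\|=O_P(r_ne^{\eta d_n})\qquad\text{for every }\eta>0. \tag{3}$$
*Under Assumption 2, $r_n=O_P(n^{-c})$ for some $c>0$.*

**COROLLARY 1.** *Let $R_n=\varphi_n(P_n)$, where $P_n$ is a locally bounded polynomial root and $\varphi_n$ is Lipschitz with constant $K_n$. Suppose that either*

*[i] Assumption 1 holds, $d_n=O(1)$ and $K_n=O(1)$; or*

*[ii] Assumption 2 holds, $d_n=O(\log n)$ and $K_n\le n^{o(1)}$.*

*Then the stationary LPB is valid for $R_n$ if and only if*
$$d_{BL}\big(\mathcal LR_n(X,\theta),\ \mathcal LR_n(\tilde X,\theta)\big)\to0.$$
*In particular, it is valid for every second order polynomial root of these degrees.*

The logarithmic range takes us beyond polynomials.

**DEFINITION 3.** *A root $R_n$ with values in $\mathbb R^k$ is* analytic near $\tilde X$ *if $R_n=G_n(H_n)$ whenever $\|H_n\|<1$, where*

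- *$H_n$ is a polynomial root of bounded degree with values in complex Banach spaces;*
- *$P[\|H_n(X(h),\theta(h))\|\le1/2]\to1$ for each $h$ in some ball around $h_0$;*
- *$G_n$ is holomorphic on the open unit ball, with $\sup|G_n|=O(n^C)$ for some $C$.*

**COROLLARY 2.** *Under Assumption 2, the stationary LPB is valid for every second order root that is analytic near $\tilde X$.*

The maps $H_n$ and $G_n$ may depend on the true process, and $G_n$ may contain any polynomial normalization. For example, let $\Sigma_n$ be the true autocovariance matrix and let $C_1$ be a large constant. The choice
$$H_n=\big(C_1(\hat\Sigma_{\kappa,l}-\Sigma_n),\ (X-\mu\mathbf 1)/n\big)$$
shows that the root of the generalized least squares mean $\mathbf 1^\top\hat\Sigma_{\kappa,l}^{-1}X/\mathbf 1^\top\hat\Sigma_{\kappa,l}^{-1}\mathbf 1$ is analytic.

REMARK 2. The proof of eqn (3) uses only that $\hat h\to_Ph_0$. It therefore covers a data-driven $l$, or the autoregressive sieve, whenever the fitted filter and residual law converge in $\mathbb B$. Joint moments of order at most $p$ may be added to $\theta$, since they are polynomials in $h$. For iid data one can fix the filter. It follows that Efron's bootstrap is valid for every polynomial root of bounded degree that is $O_P(1)$ under each distribution with $p$ moments.

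## 4. THE CHOLESKY LINEAR PROCESS BOOTSTRAP

Let $\hat\Sigma_{\kappa,l}=LL^\top$ be the Cholesky decomposition. The *original LPB* uses $W=L^{-1}Y$ in step 1 and $X^*=\bar X\mathbf 1+LZ^*$ in step 3. Validity is defined as before, with $X^*$ in place of $X^\circ$.

The sample $X^*$ is not strictly stationary. Its first coordinate, for instance, is a single rescaled residual, and this discrepancy persists as $n\to\infty$. Theorem 1 therefore does not apply directly. We show that a second order root of bounded degree cannot detect the discrepancy.

**THEOREM 3.** *Suppose that Assumption 1 holds and that $\sum_{k\ge1}k\gamma_k^2<\infty$. Let $P_n$ be a polynomial root of bounded degree.*

*[i] Suppose that $P_n$ is locally bounded and that*
$$\|P_n(\tilde X+v,\theta)-P_n(\tilde X,\theta)\|\to_P0 \tag{4}$$
*for each fixed, finitely supported sequence $v$. Then, with $Z_t^*=\hat F^{-1}(U_t)$,*
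$$\|P_n(X^*,\hat\theta)-P_n(\tilde X,\theta)\|\to_P0.$$

*[ii] If $P_n$ is second order, then it satisfies the hypotheses of [i], and the original LPB is valid for it.*

The summability condition holds, in particular, when $k\gamma_k$ is bounded or $s\ge1/2$. By the continuous mapping theorem, validity extends to $\varphi(P_n)$ for every $\varphi$ that is continuous $\Lambda_\theta$-almost everywhere.

## 5. SHARPNESS OF THE DEGREE CONDITIONS

The roots in the next theorem all have the same limit law as the sample mean. They are second order for every $p\ge4$ and $s\ge0$.

**THEOREM 4.** *Let $l\to\infty$ with $l=o(n^{1/2})$. In each of the following cases there is a real polynomial root of degree $d_n$ that converges to $N(0,\sigma^2)$ under every process in $\mathcal P(4,0)$, and for which the stated bootstrap is not valid.*

*[i] $\limsup d_n/\log n=\infty$. Both forms of the LPB fail for iid $N(0,1)$ data.*

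*[ii] $\limsup d_n=\infty$. The original LPB fails for a bounded invertible MA(1) process.*

*[iii] $d_n=3$. The original LPB fails for a bounded invertible linear process in $\mathcal P(4,0)$.*

Part [i] is a polynomial version of Hodges' example. Parts [ii] and [iii] are caused by the first rows of the Cholesky factor. By Corollary 1, the stationary LPB is valid in case [iii].

## 6. APPLICATIONS

Each application uses only a published theorem about a fixed process.

### 6.1. Partial sums

On $\mathcal P(4,0)$, the centred and interpolated partial sum process, divided by $n^{1/2}$, converges in $C[0,1]$ to $\sigma$ times Brownian motion (Wu, 2005). It is a second order root of degree one. Corollary 1[i] and Theorem 3 give the bootstrap invariance principle, and with it validity for cumulative sum and self-normalized statistics.

### 6.2. Spectral density estimates

Let $\hat f_B$ be a lag window estimate with a continuous window of compact support, where $B\to\infty$ and $B=o(n)$. On $\mathcal P(4,0)$, the root $(n/B)^{1/2}\{\hat f_B(\omega)-E\hat f_B(\omega)\}$ has a normal limit determined by $f$ (Liu and Wu, 2010). It has degree two, because the expectation is linear in $\gamma$.

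Corollary 1[i] and Theorem 3 therefore apply, with four moments and no relation between $B$ and $l$. Theorem 4.2 of Jentsch and Politis (2015), which centres at $f$, assumes eight moments and links the two bandwidths.

### 6.3. The largest periodogram ordinate

Let $I_j=n^{-1}|\sum_tX_te^{it\omega_j}|^2$, where $\omega_1,\ldots,\omega_J$ are the Fourier frequencies in $(0,\pi)$. For $s>0$, the root $\max_jI_j/\{2\pi f(\omega_j)\}-\log J$ has a Gumbel limit on $\mathcal P(p,s)$ (Lin and Liu, 2009). Hence $(I_j/\log n)_j$ is a locally bounded quadratic root in the maximum norm.

Under Assumption 2, eqn (3) couples all the bootstrap ordinates with those of $\tilde X$ to within $O_P(n^{-c}\log n)$. Also, $\sup|\hat f-f|=O_P(n^{-c})$. The stationary LPB is therefore valid for the maximum.

### 6.4. The error of a tapered autocovariance matrix

Let $p>4$ and $s\ge1/2$, and let $B\to\infty$ with $B=O(n^\lambda)$ for some $\lambda<1$. Xiao and Wu (2012, Thm 4 and its proof) show that
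$$P_n=\{n/(B\log B)\}^{1/2}(\hat\Sigma_{\kappa,B}-E\hat\Sigma_{\kappa,B})$$
is $O_P(1)$ in operator norm on $\mathcal P(p,s)$. If $X$ is an invertible linear process, it has the same law as $\tilde X$. Under Assumption 2, the stationary LPB then reproduces the law of the entire matrix $P_n$, with a coupling error of $O_P(n^{-c})$ in operator norm. No limit law is needed.

## 7. TECHNICAL PROOFS

Constants $C$ and $c>0$ may change from line to line. Unstarred probabilities refer jointly to the data and all auxiliary variables. We begin with a Remez inequality.

**LEMMA 1** (Brudnyi and Ganzburg, 1973). *Let $K\subset\mathbb R^2$ be a convex body and let $0<y<1$. Let $S\subset K$ be measurable with $\mathrm{area}(S)\ge(1-y^4)\,\mathrm{area}(K)$. Every real polynomial $\pi$ of degree at most $D$ satisfies*
$$\sup_K|\pi|\le\Big(\frac{1+y}{1-y}\Big)^D\sup_S|\pi|.$$

The constant in the original is the Chebyshev polynomial of degree $D$ evaluated at $(1+y^2)/(1-y^2)$, which is no larger than the one displayed. We also use the Markov brothers' inequality $\sup|\pi'|\le2D^2\beta^{-1}\sup|\pi|$ on an interval of length $\beta$. Both inequalities extend to coefficients in a normed space, by applying linear functionals of norm one.

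**PROOF OF THEOREM 1.** After translating and rescaling, $h_0=0$ and the hypothesis holds on the closed unit ball. Suppose that the conclusion fails for some $\alpha$ and $\eta$. Then there are $n_k$ and $h_k$ with $0<\|h_k\|\le4^{-k}$ and
$$P\big[\|\Psi_{n_k}(h_k)-\Psi_{n_k}(0)\|>4^ke^{\eta D_{n_k}}\|h_k\|\big]>\alpha. \tag{5}$$
Write $h_k=w_kg_k$, where $\|g_k\|=2^{-k}$ and $w_k=2^k\|h_k\|\le2^{-k}$. Choose $y\in(0,1)$ with $(1+y)/(1-y)\le e^{\eta/2}$, and put $\beta=y^4/4$.

The function
$$\phi_M(h)=\sup_nP[\|\Psi_n(h)\|>M]$$
is lower semicontinuous in $h$. It decreases to zero as $M\to\infty$ at each point of the unit ball. Let $v,u_1,u_2,\ldots$ be independent and uniform on $(0,1)$. The point $v\sum_ju_jg_j$ lies in the unit ball, so dominated convergence gives an $M$ with
$$E\,\phi_M\Big(v\sum_ju_jg_j\Big)\le\alpha\beta .$$

Fix $k$. By Fubini's theorem, there is a nonrandom value $g$ of $\sum_{j\ne k}u_jg_j$ such that
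$$\int_0^1\!\!\int_0^1\phi_M(vg+vug_k)\,du\,dv\le\alpha\beta.$$
Substituting $w=vu$ and using $1/v\ge1$, we obtain
$$\iint_\Delta\phi_M(vg+wg_k)\,dw\,dv\le\alpha\beta,\qquad \Delta=\{0\le w\le v\le1\}.$$
Let $\pi(v,w)$ be the random polynomial that represents $\Psi_{n_k}(vg+wg_k)$, and put $D=D_{n_k}$. The subset of $\Delta$ on which $\|\pi\|>M$ has expected area at most $\alpha\beta$. With probability at least $1-\alpha$, its area is therefore at most $\beta$.

On that event, let $S$ be the rest of $\Delta$, and let $K=\{0\le v\le1,\ 0\le w\le v+\beta\}$. Then
$$\frac{\mathrm{area}(S)}{\mathrm{area}(K)}\ge\frac{1/2-\beta}{1/2+\beta}\ge1-y^4 .$$
Lemma 1 gives $\|\pi\|\le Me^{\eta D/2}$ on $K$, which contains the segment $\{0\}\times[0,\beta]$. If $2^{-k}\le\beta$, the Markov brothers' inequality yields
$$\|\pi(0,w_k)-\pi(0,0)\|\le2D^2\beta^{-1}Me^{\eta D/2}w_k\le C2^ke^{\eta D}\|h_k\|,$$
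where $C$ does not depend on $k$. This contradicts (5) once $2^k>C$. □

The next two lemmas show that $\hat h$ is consistent. We use the following inequality (Wu, 2005, 2007), which holds for every causal process and every $r>1$:
$$\Big\|\sum_{t=1}^m(X_t-EX_t)\Big\|_r\le C_rm^{\max(1/2,1/r)}\sum_{j\ge0}\delta_r(j). \tag{6}$$

**LEMMA 2.** *Under Assumption 1, $a,b\in\mathcal A_s^+$, and $\hat\gamma^\kappa-\gamma$, $\hat a-a$ and $\hat b-b$ tend to zero in $\mathcal A_s$ in probability. Under Assumption 2, their norms are $O_P(n^{-c})$. If Assumption 1 holds and $\sum k\gamma_k^2<\infty$, then $\sum jb_j^2<\infty$ and $\sum j(\hat b_j-b_j)^2\to_P0$.*

**PROOF OF LEMMA 2.** Apply (6) with $r=2$ to $(X_t-\mu)(X_{t-k}-\mu)$, and with $r=4$ to $X_t$. This gives $\|\hat\gamma_k-\gamma_k\|_2\le Cn^{-1/2}$ uniformly in $|k|\le q$. Since
$$|\hat\gamma_k^\kappa-\gamma_k|\le|\hat\gamma_k-\gamma_k|1\{|k|\le q\}+2|\gamma_k|1\{|k|>l\},$$
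we have
$$\|\hat\gamma^\kappa-\gamma\|_{(s)}=O_P\Big(l^{1+s}n^{-1/2}+\sum_{k>l}k^s|\gamma_k|\Big),$$
$$\sum_k|k|(\hat\gamma_k^\kappa-\gamma_k)^2=O_P\Big(l^2/n+\sum_{k>l}k\gamma_k^2\Big).$$

Consider $\mathcal A_s$, and also the Krein algebra with norm $\|u\|_{(0)}+(\sum|j|u_j^2)^{1/2}$. In both, the spectrum of an element is the range of its Fourier series. The spectrum of $\gamma$ thus lies in $(0,\infty)$, and the logarithm is analytic near $\gamma$. Let $\Pi$ be the bounded map that deletes the coefficients of negative index and halves that of index zero. Then
$$a=\exp(\Pi\log\gamma),\qquad b=\exp(-\Pi\log\gamma).$$
These are locally Lipschitz functions of $\gamma$ in either algebra, and all the assertions follow. □

For $x\in\mathbb R^n$, write $|x|_{n,p}=(n^{-1}\sum_t|x_t|^p)^{1/p}$.

**LEMMA 3.** *For the stationary LPB, $\|\hat F^{-1}-F^{-1}\|_p$ is $o_P(1)$ under Assumption 1 and $O_P(n^{-c})$ under Assumption 2.*

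**PROOF OF LEMMA 3.** We have
$$W_t^\circ-\xi_t=\sum_{j<t}(\hat b_j-b_j)Y_{t-j}-(\bar X-\mu)\sum_{j<t}b_j-\sum_{j\ge t}b_j(X_{t-j}-\mu).$$
By the inequalities of Young and Minkowski,
$$|W^\circ-\xi|_{n,p}=O_P\Big(\|\hat b-b\|_{(0)}+n^{-1/2}+\Big\{n^{-1}\sum_{t\le n}\Big(\sum_{j\ge t}|b_j|\Big)^p\Big\}^{1/p}\Big).$$
This is $o_P(1)$. Under Assumption 2 it is $O_P(n^{-c})$, because $b\in\mathcal A_{s+\nu}$. The left side bounds the $L^p$ distance between the two empirical quantile functions.

Let $F_n$ be the empirical law of $\xi_1,\ldots,\xi_n$. By the ergodic theorem, $F_n\to F$ weakly with convergence of $p$th absolute moments. Hence $\|F_n^{-1}-F^{-1}\|_p\to0$ almost surely.

For the rate, let $R$ be a positive integer. Interpolate a 1-Lipschitz function linearly on the grid of mesh $1/R$ in $[-R,R]$, and extend the interpolant by constants. The error at $x$ is at most $(1+x^2)/R$. Up to a constant, the interpolant is a combination of $2R^2$ fixed 1-Lipschitz functions with coefficients in $[-1,1]$. The process $\xi$ is causal with summable $\delta_2$, so Kantorovich duality and (6) give
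$$E\|F_n^{-1}-F^{-1}\|_1\le C(R^2n^{-1/2}+R^{-1}).$$
This is $O(n^{-1/6})$ for $R=\lceil n^{1/6}\rceil$. Under Assumption 2, the $L^{p+\nu}$ norm of the difference is $O_P(1)$, so Hölder's inequality gives a polynomial rate in $L^p$.

Finally, standardization fixes $F^{-1}$ and is Lipschitz near it in $L^p$. □

**PROOF OF THEOREM 2.** The assertions about $r_n$ follow from Lemmas 2 and 3 and from $\bar X-\mu=O_P(n^{-1/2})$.

In eqn (2), $X(h)$ is quadratic in $h$ and $\theta(h)$ is quartic. Both are continuous, the former in probability. Hence $\Psi_n(h)=P_n(X(h),\theta(h))$ is a random polynomial of degree $4d_n$, and Theorem 1 applies with $\eta/4$ in place of $\eta$. Since $\hat h$ is independent of $(U_t)$, conditioning on the data gives
$$P\big[\|\Psi_n(\hat h)-\Psi_n(h_0)\|>Me^{\eta d_n}r_n\big]\le\alpha+P[r_n>r_0].$$
This proves (3). □

**PROOF OF COROLLARY 1.** In both cases, $K_nr_ne^{\eta d_n}\to_P0$ for small enough $\eta$. The distance between $R_n(X^\circ,\hat\theta)$ and $R_n(\tilde X,\theta)$ therefore tends to zero in probability. As $\tilde X$ is independent of the data,
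$$d_{BL}\big(\mathcal L^*R_n(X^\circ,\hat\theta),\ \mathcal LR_n(\tilde X,\theta)\big)\to_P0.$$
The triangle inequality gives the equivalence. For a second order root, the laws under $X$ and $\tilde X$ both converge to $\Lambda_\theta$. □

**PROOF OF COROLLARY 2.** By Cauchy's estimates, the Taylor polynomial of $G_n$ of degree $D$ is within $O(n^C(3/4)^D)$ of $G_n$ on the ball of radius $3/4$. Choose $D=O(\log n)$ so that this is $O(1/n)$, and compose the Taylor polynomial with $H_n$. The result is a polynomial root $P_n$ of degree $O(\log n)$, with $|P_n-R_n|=O(1/n)$ whenever $\|H_n\|\le3/4$.

Thus $P_n$ is locally bounded, because $R_n$ is. Theorem 2 applied to $H_n$ shows that $\|H_n(X^\circ,\hat\theta)\|\le3/4$ with probability tending to one. Theorem 2 applied to $P_n$ now gives $R_n(X^\circ,\hat\theta)-R_n(\tilde X,\theta)\to_P0$, and we conclude as in Corollary 1. □

We turn to the original LPB. From here on, $\hat F$ and $\hat h$ are computed from $W=L^{-1}Y$. We keep the notation $Z_t^*=\hat F^{-1}(U_t)$ and $X^\circ=X(\hat h)$, and put $e=X^*-X^\circ\in\mathbb R^n$.

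**LEMMA 4.** *Under Assumption 1, $\|\hat F^{-1}-F^{-1}\|_2\to_P0$. If also $\sum k\gamma_k^2<\infty$, then $\hat h\to_Ph_0$, $|e|=O_P(1)$, and $\sum_{t>K_n}e_t^2\to_P0$ whenever $K_n\to\infty$.*

**PROOF OF LEMMA 4.** Let $A=[\hat a_{t-u}]_{t,u=1}^n$, so that $A^{-1}=[\hat b_{t-u}]$. The matrix $\Gamma=A^{-1}L$ is lower triangular with positive diagonal, and $W=\Gamma^{-1}W^\circ$. With $Y_t^\circ=X_t^\circ-\bar X$,
$$(A^{-1}Y^\circ)_t=Z_t^*-\zeta_t,\qquad \zeta_t=\sum_{j\ge t}\hat b_jY_{t-j}^\circ .$$
Given the data, $\zeta$ depends only on the $Z_u^*$ with $u\le0$. Taking conditional covariances gives $\Gamma\Gamma^\top=I+\mathrm{cov}^*[\zeta]$. Moreover, $\mathrm{var}^*[\zeta_t]\le\hat g_t^2$, where
$$\hat g_t=\|\hat a\|_{(0)}\Big(\sum_{j\ge t}\hat b_j^2\Big)^{1/2},\qquad t\ge1.$$
It follows that $\rho(\Gamma^{-1})\le1$ and $1\le\Gamma_{tt}\le(1+\hat g_t^2)^{1/2}$. Hence
$$\begin{aligned}|\text{row}_t(\Gamma-I)|^2&\le2+\hat g_t^2-2\Gamma_{tt}\le\hat g_t^2,\\ |\text{row}_t(\Gamma^{-1}-I)|^2&\le2-2/\Gamma_{tt}\le\hat g_t^2 .\end{aligned}\tag{7}$$
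Since $e=A\{(\Gamma-I)Z^*+\zeta\}$, the first bound gives
$$(E^*e_t^2)^{1/2}\le2\sum_{u=1}^t|\hat a_{t-u}|\,\hat g_u. \tag{8}$$
By Young's inequality and the ergodic theorem, $\max_{t\le n}t^{-1}\sum_{u\le t}(W_u^\circ)^2=O_P(1)$. The second bound in (7) therefore gives
$$|W_t-W_t^\circ|\le O_P(1)\,t^{1/2}\hat g_t\qquad\text{uniformly in }t\le n. \tag{9}$$

Suppose first that $\sum k\gamma_k^2<\infty$. Define $g_t$ like $\hat g_t$, using $a$ and $b$. By Lemma 2, $\hat g\to g$ in $\ell^2$ and $\hat a\to a$ in $\ell^1$, in probability. The right side of (8) thus converges in $\ell^2$ to a fixed sequence, which proves the assertions about $e$. Also,
$$t\hat g_t^2\le2\|\hat a\|_{(0)}^2\Big\{\sum_{j\ge t}jb_j^2+\sum_jj(\hat b_j-b_j)^2\Big\}.$$
By (9), $|W-W^\circ|_{n,p}\to_P0$. The proof of Lemma 3 now gives $\hat h\to_Ph_0$.

Without the summability condition, choose a finitely supported $b'\in\mathcal A_0^+$ with $\|1-a*b'\|_{(0)}<1/2$, where $1$ is the unit of the algebra. With probability tending to one, the same inequality holds for $\hat a$. Then
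$$\hat b=b'*\sum_{i\ge0}(1-\hat a*b')^{*i}.$$
For large $n$, the $i$th term is supported in $[0,2q(i+1)]$, so $\sum_{j\ge t}|\hat b_j|\le C2^{-t/(2q)}$. The bound (9) is therefore $o_P(1)$ uniformly over $t>n^{3/4}$. Since $\Gamma^{-1}$ is a lower triangular contraction, the remaining indices contribute $O_P(n^{3/4})$ to $|W-W^\circ|^2$. Hence $|W-W^\circ|_{n,2}\to_P0$, which proves the first assertion. □

Local boundedness concerns stationary processes only. The next lemma extends it to nonstationary perturbations. We add Gaussian noise to hide the perturbation, and then remove the noise by interpolation.

**LEMMA 5.** *Let $P_n$ be a locally bounded polynomial root of degree at most $d$, and suppose that $\hat h\to_Ph_0$.*

*[i] If $z_n\in\mathbb R^n$ is a function of the data and of $(U_t)$, with $|z_n|=O_P(1)$, then $\|P_n(X^\circ+z_n,\hat\theta)\|=O_P(1)$.*

*[ii] For each finitely supported $v$, the root $P_n(\,\cdot+v,\cdot\,)$ is locally bounded.*

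**PROOF OF LEMMA 5.** Let $N_t$ be iid $N(0,1)$, independent of everything else. Define $X^\tau(h)$ as in (2), with $Q(U_t)+\tau N_t$ in place of $Q(U_t)$, and let $\theta^\tau(h)$ be its parameter. The quantile function of the new innovations is within $\|Q-F^{-1}\|_p+\tau\|N_0\|_p$ of $F^{-1}$ in $L^p$. For each small $\tau>0$, Theorem 1 therefore applies to $P_n(X^\tau(h),\theta^\tau(h))$, and gives
$$\|P_n(X^\tau(\hat h),\theta^\tau(\hat h))\|=O_P(1).$$

Let $P'$ denote probability given the data and $(U_t)$. Under $P'$, the vector $X^\tau(\hat h)$ is Gaussian with covariance $\tau^2\hat\Sigma_{\kappa,l}$, whose eigenvalues are bounded away from zero. The Cauchy–Schwarz inequality, applied to the likelihood ratio of a shift, gives
$$P'[X^\tau(\hat h)+z_n\in S]\le\exp(C|z_n|^2/\tau^2)\,P'[X^\tau(\hat h)\in S]^{1/2}$$
for every Borel set $S$. Taking $S=\{x:\|P_n(x,\theta^\tau(\hat h))\|>M\}$ shows that
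$$\|P_n(X^\tau(\hat h)+z_n,\theta^\tau(\hat h))\|=O_P(1)$$
for each small $\tau>0$.

The expression inside the norm is a polynomial in $\tau$ of degree at most $2d$. Its value at zero is a fixed linear combination of its values at $2d+1$ small positive points. This proves [i]. Part [ii] follows in the same way, with a fixed $h$ near $h_0$ in place of $\hat h$. □

**PROOF OF THEOREM 3.** Let $d$ bound the degrees.

*Part [i].* Fix $K$, and regard $v\in\mathbb R^K$ as a sequence supported on the first $K$ coordinates. Lemma 4, Lemma 5[ii] and Theorem 1 give
$$P_n(X^\circ+v,\hat\theta)-P_n(\tilde X+v,\theta)\to_P0.$$
By (4), the second term may be replaced by $P_n(\tilde X,\theta)$. The resulting difference is a polynomial of degree at most $d$ in $v$, so interpolation gives
$$\sup_{v\in\mathbb R^K,\ |v|\le K}\|P_n(X^\circ+v,\hat\theta)-P_n(\tilde X,\theta)\|\to_P0.$$
This remains true for some $K=K_n\to\infty$.

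Split $e=e'+e''$, where $e'$ contains the first $K_n$ coordinates. By Lemma 4, $|e'|=O_P(1)$ and $|e''|\to_P0$. In particular,
$$P_n(X^\circ+e',\hat\theta)-P_n(\tilde X,\theta)\to_P0.$$
Now consider the polynomial $u\mapsto P_n(X^\circ+e'+ue''/|e''|,\hat\theta)$, with the convention $0/0=0$. By Lemma 5[i], it is $O_P(1)$ at $u=0,1,\ldots,d$, so its coefficients are $O_P(1)$. Its values at $u=0$ and $u=|e''|$ therefore differ by $o_P(1)$. The latter value is $P_n(X^*,\hat\theta)$.

*Part [ii].* It suffices to prove (4). The idea is that dependence on a fixed observation would let a heavy-tailed process produce a heavy-tailed limit, which a Gaussian process cannot do.

Let $V_t$ be iid Student variables with $p+1$ degrees of freedom, independent of $\tilde X$. For $\tau>0$, the process $\tilde X+\tau V$ belongs to $\mathcal P(p,s)$, and its parameter $\theta_\tau$ is quadratic in $\tau$. Fix $K$, and let $V'$ be $V$ with coordinates $1,\ldots,K$ set to zero. Define
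$$\pi_n^\tau(v)=P_n(\tilde X+\tau V'+v,\theta_\tau),\qquad v\in\mathbb R^K.$$

Let $J=\binom{K+d}{d}$. Let $V^{(1)},\ldots,V^{(J)}$ be independent copies of $(V_1,\ldots,V_K)$, independent of $(\tilde X,V')$. Each $\pi_n^\tau(\tau V^{(i)})$ converges in law to $\Lambda_{\theta_\tau}$. Almost surely, a polynomial of degree at most $d$ is determined by its values at these $J$ points, and the interpolation weights do not depend on $n$. Hence the coefficients of $\pi_n^\tau$ form a tight sequence. Let $\pi$ be any subsequential limit in law, taken independent of $V^{(1)}$. Then $\pi(\tau V^{(1)})$ has law $\Lambda_{\theta_\tau}$.

The Gaussian process with parameter $\theta_\tau$ also belongs to $\mathcal P(p,s)$, through its Wold filter. For each continuous linear functional $\phi$, the variable $\phi(\pi(\tau V^{(1)}))$ is therefore a limit in law of polynomials of degree at most $d$ in Gaussian variables. Such a limit has all moments, by hypercontractivity and the Paley–Zygmund inequality (Janson, 1997, Chs 5 and 6).

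On the other hand, a nonconstant real polynomial in $V^{(1)}$ has infinite absolute moment of order $p+1$. To see this, condition on all coordinates except one in which it has positive degree. Conditioning on $\pi$, we conclude that $\phi\circ\pi$ is almost surely a constant polynomial. A countable family of functionals separates points, so the same holds for $\pi$.

Thus $\pi_n^\tau(v)-\pi_n^\tau(0)\to_P0$ for every $v$ and every $\tau>0$. This difference is a polynomial in $\tau$ of degree at most $2d$. The convergence therefore extends to $\tau=0$, where it is (4). □

**PROOF OF THEOREM 4.** In [i] and [ii] we define the root along a subsequence on which $d_n/\log n$, respectively $d_n$, tends to infinity. For other $n$ we use $n^{1/2}(\bar X-\mu)$.

*Part [i].* Put $m=\lfloor(\min(d_n,\log^2n)-1)/2\rfloor$ and $w=(m/\log n)^{1/2}$, so that $w\to\infty$. Define
$$\chi_n(x)=(1-x^2/w)^m,\qquad P_n=n^{1/2}\big[\bar X\{1-2\chi_n(\bar X)\}-\mu\big].$$
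If $\mu\ne0$, then $0\le\chi_n(\bar X)\le n^{-w\mu^2/2}$ with probability tending to one. In that case $P_n=n^{1/2}(\bar X-\mu)+o_P(1)$. If $\mu=0$, then $\chi_n(\bar X)\to_P1$ and $P_n=-n^{1/2}\bar X+o_P(1)$. The limit is always $N(0,\sigma^2)$.

For iid $N(0,1)$ data, let $\bar X^*$ be the bootstrap mean under either scheme. It is $O_P(n^{-1/2})$, so the bootstrap root equals
$$-n^{1/2}(\bar X^*-\bar X)-2n^{1/2}\bar X+o_P(1).$$
By Corollary 1 and Theorem 3, its conditional law approaches $N(-2n^{1/2}\bar X,1)$. Both schemes therefore fail.

*A reduction for [ii] and [iii].* Let $L_\infty$ be the Cholesky factor of the infinite matrix $[\gamma_{i-j}]_{i,j\ge1}$, and put $X^L=\mu+L_\infty(\tilde\xi_1,\tilde\xi_2,\ldots)^\top$. The derivation of (8), with the true parameters, gives
$$\|X_t^L-\tilde X_t\|_2\le2\sum_{u=1}^t|a_{t-u}|g_u\to0\qquad\text{as }t\to\infty. \tag{10}$$
When $\sum k\gamma_k^2<\infty$, it also shows that $X^L-\tilde X\in\ell^2$ almost surely.

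Let $T$ be a fixed polynomial in $\mu$, $\sigma^2$ and finitely many coordinates. A leading block of $L$ depends continuously on the same block of $\hat\Sigma_{\kappa,l}$. By Lemmas 2 and 4, $\mathcal L^*T(X^*,\hat\theta)$ therefore converges in probability to $\mathcal LT(X^L,\theta)$.

It is thus enough to find such polynomials $T_k$ with two properties. First, $T_k(X,\theta)$ converges in law to $N(0,\sigma^2)$ throughout $\mathcal P(4,0)$. Second, for one process, the laws of $T_k(X^L,\theta)$ stay away from $N(0,\sigma^2)$. We then take $P_n=T_{k(n)}$, with $k(n)\to\infty$ slowly enough. Write $S_k=k^{-1/2}\sum_{t\le k}(X_t-\mu)$.

*Part [ii].* Let $\Phi$ be the standard normal distribution function, and consider
$$T_k'=\sigma\,\Phi^{-1}\Big(\frac1k\sum_{t\le k}\Phi\Big(\frac{X_1+S_k-X_t}{\sigma}\Big)\Big).$$
Replacing $(\epsilon_j)_{j\le1}$ by an independent copy changes $S_k$ by $o_P(1)$, by the Efron–Stein inequality and the summability of $\delta_2$. Hence $(X_1,S_k)$ converges in law to $(X_1,\sigma N)$, where $N$ is an independent standard normal variable.

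Let $G$ be the distribution function of $X_1+\sigma N$. By the ergodic theorem and monotonicity, $k^{-1}\sum_{t\le k}\Phi((x-X_t)/\sigma)\to G(x)$ uniformly in $x$, almost surely. Thus $T_k'$ converges in law to $\sigma\Phi^{-1}(G(X_1+\sigma N))$, which is $N(0,\sigma^2)$.

Now take $X_t=\xi_t+\xi_{t-1}/2$, with iid symmetric signs $\xi_t$. Since $X^L-\tilde X\in\ell^2$, the limit under $X^L$ is $\sigma\Phi^{-1}(G(X_1^L+\sigma N))$. The function $G$ is strictly increasing, and the characteristic function of $N$ has no zeros. This limit can therefore be $N(0,\sigma^2)$ only if $X_1^L$ and $X_1$ have the same law. But $X_1^L=\gamma_0^{1/2}\tilde\xi_1$ takes two values, and $X_1$ takes four.

Finally, let $T_k$ be a polynomial within $1/k$ of $T_k'$ on the compact set where $\max_{t\le k}|X_t|\le k$, $|\mu|\le k$ and $1/k\le\sigma^2\le k$. It has the same limits.

*Part [iii].* Let $\xi_t$ be iid and bounded, with mean zero, variance one and $E\xi_0^3>0$. Let $X$ be the linear process with these innovations and transfer function
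$$a(z)=\prod_{i\ge1}(1+2^{-i}z^{2m_i}),$$
where the integers $m_i\ge\max(3m_{i-1},2^{10i})$ are chosen below and $m_0=0$. This filter is invertible in $\mathcal A_0^+$. Let $X^{(k)}$ be the finite moving average formed from the factors with $i<k$. The subset sums of the $m_i$ are distinct, so
$$\lambda_k:=E(X_0^{(k)})^3=E\xi_0^3\prod_{i<k}(1+8^{-i}),\qquad \lambda:=EX_0^3=\lambda_k+O(8^{-k}).$$

Expand $|a(e^{i\omega})|^2$ as a product. Any frequency that involves a factor with $i\ge k$ has modulus at least $m_k$. At lags below $m_k$, the autocovariances of $X$ are therefore $c_k^2$ times those of $X^{(k)}$, where
$$c_k^2=\prod_{i\ge k}(1+4^{-i}),\qquad c_k^3=1+2\cdot4^{-k}+O(16^{-k}).$$
The first $m_k$ coordinates of $X^L$ are thus $c_k$ times those of $(X^{(k)})^L$. The latter sequence differs from a copy of $X^{(k)}$ by an element of $\ell^2$, and it does not depend on $m_k$. Given $m_1,\ldots,m_{k-1}$, we can therefore choose $m_k$ so large that
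$$P\Big[\Big|m_k^{-1}\sum_{t\le m_k}(X_t^L)^3-c_k^3\lambda_k\Big|>8^{-k}\Big]\le1/k.$$
Once all the $m_i$ are fixed, (10) allows us to choose $t_k$ such that
$$P\Big[\max_{t_k<t\le t_k+m_k}|(X_t^L)^3-\tilde X_t^3|>8^{-k}\Big]\le1/k.$$

Define the cubic polynomials
$$T_k=S_k+D_k,\qquad D_k=4^km_k^{-1}\sum_{t\le m_k}(X_t^3-X_{t+t_k}^3).$$
For every process in $\mathcal P(4,0)$, the cubes have summable $\delta_{4/3}$. By (6), $D_k=O_P(4^km_k^{-1/4})=o_P(1)$, so $T_k$ converges in law to $N(0,\sigma^2)$. Under $X^L$, however,
$$D_k=4^k(c_k^3\lambda_k-\lambda)+o_P(1)\to_P2\lambda,$$
while $S_k$ has mean zero and bounded variance. Every limit point of the laws of $T_k(X^L,\theta)$ therefore has mean $2\lambda\ne0$. □

## REFERENCES

Austern, M. and Syrgkanis, V. (2020) Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.

Beran, R. (1997) Diagnosing bootstrap success. *Annals of the Institute of Statistical Mathematics* **49**:1–24.

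Bickel, P. J. and Freedman, D. A. (1981) Some asymptotic theory for the bootstrap. *Annals of Statistics* **9**:1196–217.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973) On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* **7**:345–56.

Giné, E. and Zinn, J. (1990) Bootstrapping general empirical measures. *Annals of Probability* **18**:851–69.

Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Jentsch, C. and Politis, D. N. (2015) Covariance matrix estimation and linear process bootstrap for multivariate time series of possibly increasing dimension. *Annals of Statistics* **43**:1117–40.

Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2018) Estimated Wold representation and spectral-density-driven bootstrap for time series. *Journal of the Royal Statistical Society B* **80**:703–26.

Kreiss, J.-P., Paparoditis, E. and Politis, D. N. (2011) On the range of validity of the autoregressive sieve bootstrap. *Annals of Statistics* **39**:2103–30.

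Leja, F. (1933) Sur les suites de polynômes bornées presque partout sur la frontière d'un domaine. *Mathematische Annalen* **108**:517–24.

Lin, Z. and Liu, W. (2009) On maxima of periodograms of stationary processes. *Annals of Statistics* **37**:2676–95.

Liu, W. and Wu, W. B. (2010) Asymptotics of spectral density estimates. *Econometric Theory* **26**:1218–45.

Mammen, E. (1992) *When Does Bootstrap Work?* New York: Springer.

Mazur, S. and Orlicz, W. (1934) Grundlegende Eigenschaften der polynomischen Operationen I, II. *Studia Mathematica* **5**:50–68, 179–89.

McMurry, T. L. and Politis, D. N. (2010) Banded and tapered estimates for autocovariance matrices and the linear process bootstrap. *Journal of Time Series Analysis* **31**:471–82.

Putter, H. and van Zwet, W. R. (1996) Resampling: consistency of substitution estimators. *Annals of Statistics* **24**:2297–318.

Siciak, J. (1971) A generalization of a polynomial lemma of Leja. *Annales Polonici Mathematici* **25**:149–56.

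Wu, W. B. (2005) Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* **102**:14150–54.

Wu, W. B. (2007) Strong invariance principles for dependent random variables. *Annals of Probability* **35**:2294–320.

Xiao, H. and Wu, W. B. (2012) Covariance matrix estimation for stationary time series. *Annals of Statistics* **40**:466–93.

Zou, N. and Politis, D. N. (2019) Linear process bootstrap unit root test. *Statistics and Probability Letters* **145**:74–80.
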